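# Gromov–Wasserstein maps from the Brownian sphere and a Brenier theorem on the space of metric measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Brownian sphere almost surely has the following property. For every absolutely continuous probability on it, every $1<p<\infty$ and every target metric measure space with finite $p$-th moment, all optimal couplings for the $L^p$-Gromov–Wasserstein distance are induced by maps. The same holds for the Brownian tree. It fails for round spheres, already for $p=2$. The proof combines confluence of geodesics with a deterministic criterion obtained from the second variation.

The criterion also gives a Brenier theorem one level higher. On the space of metric measure spaces with finite second moment we construct a probability of full support from which quadratic optimal transport, to any law with finite second moment, has a unique solution. This solution is a map, given by the gradient of a convex functional of the metric.

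*keywords: Gromov–Wasserstein distance, Monge problem, Brownian sphere, confluence of geodesics, random metric measure spaces, Brenier's theorem.*

## 1. Introduction

A metric measure space $X=(X,d_X,\mu_X)$ is a complete separable metric space with a Borel probability. Two such spaces are identified if there is a measure-preserving isometry between the supports. Write $\mathbb X_p$ for the set of spaces with $d_X\in L^p(\mu_X\otimes\mu_X)$. The Gromov–Wasserstein distance [Me11, St23] on $\mathbb X_p$ is given by
$$
\mathrm{GW}_p^p(X,Y)=\min_{\pi\in \mathrm{Cpl}(\mu_X,\mu_Y)}\mathrm{dis}_p(\pi),\qquad
\mathrm{dis}_p(\pi)=\iint|d_X(x,x')-d_Y(y,y')|^p\,d\pi(x,y)\,d\pi(x',y').
\tag{1}
$$

For classical quadratic transport on $\mathbb R^n$, Brenier's theorem [Br91] provides one condition on the source, absolute continuity, which makes the optimal coupling a map for every target. The problem of finding spaces for which (1) is solved by maps goes back to Sturm [St23, Challenge 3.6]; see also [MN22, Problem 2.17]. If the target is arbitrary, smoothness of the source is not enough: even the round sphere fails (Example 5.1).

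Beiglböck, Pammer and Schrott [BPS25] met a similar obstacle in adapted transport, where absolute continuity is also insufficient. On iterated Wasserstein spaces they obtained good sources from Brownian paths. We show that Brownian geometry provides good sources for (1).

The *Brownian sphere* is the scaling limit of large random planar maps [LG13, Mi13] and is homeomorphic to $S^2$ [LP08]. The *Brownian tree* is Aldous' continuum random tree [Al]. Both are random compact geodesic spaces with a canonical volume measure.

**Theorem 1.1 (Monge solutions).** *Let $(X,d,m)$ be the Brownian sphere or the Brownian tree. Almost surely, the following holds simultaneously for all probabilities $\mu\ll m$, all $p\in(1,\infty)$ and all $Y\in\mathbb X_p$. Every optimal coupling for $\mathrm{GW}_p((X,d,\mu),Y)$ has the form $(\mathrm{id},T)_\#\mu$ for a Borel map $T:X\to Y$.*

The target may depend on the realization of $X$. The conclusion extends to all local minimizers of $\mathrm{dis}_p$ with respect to total variation. For $p=1$ it fails for every source (Example 5.2). We do not claim uniqueness in Theorem 1.1.

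**Corollary 1.2.** *Let each of $X,X'$ be a Brownian sphere or a Brownian tree, with arbitrary joint law. Almost surely, for all $p\in(1,\infty)$, every $\mathrm{GW}_p$-optimal coupling of absolutely continuous probabilities on $X$ and $X'$ is induced by a bijection between sets of full measure.*

### 1.1. Twins and a criterion for Monge solutions

The geometric input is the presence of many *twins*: pairs of nearby points which cannot be told apart from far away.

Let $(X,d,m)$ be compact, with $m$ of full support. Balls $B(x,r)$ are closed. A *pairing* is a Borel measure $\gamma$ on $X\times X$ whose two marginals are at most $m$. We write $|\gamma|$ for its total mass.

**Definition 1.3.** For $k\in\mathbb N$ and $r>0$, let $G_k(r)$ be the set of $x\in X$ for which some pairing $\gamma$ supported in $B(x,r)^2$ satisfies the following, for all $(a,a'),(b,b')\in\operatorname{supp}\gamma$:

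- **(T1)** $|\gamma|\ge m(B(x,2r))/k$;
- **(T2)** $d(a,b')+d(a',b)-d(a,b)-d(a',b')\ge r/k$;
- **(T3)** $|d(a,z)-d(a',z)|\le k\,r\,m(B(x,r))$ for all $z\notin B(x,r)$.

The space has the *twin property* if $\sup_k\limsup_{r\to0}m^*(G_k(r))=1$, where $m^*$ is outer measure.

**Theorem 1.4 (Twins force Monge solutions).** *Let $(X,d,m)$ be compact with the twin property. Let $\mu\ll m$ be a probability, $p\in(1,\infty)$ and $Y\in\mathbb X_p$. Then every local minimizer of $\mathrm{dis}_p$ on $\mathrm{Cpl}(\mu,\mu_Y)$, with respect to total variation, is induced by a map.*

Suppose a coupling splits mass between two regions of $Y$. We exchange destinations between twins, so that one twin favours the first region and the other twin the second. By (T3), distant points barely notice the exchange, and its first-order effect is negligible. By (T2), its second-order effect is strictly negative.

In the Brownian sphere, all geodesics leaving a small neighbourhood of a typical point for a distant destination pass through one common point. Two points of the neighbourhood at equal distance from that point are exact twins. Thus the proof exploits the branching of geodesics, which existence theorems for classical optimal maps usually exclude [Gi12].

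### 1.2. A Brenier theorem on the space of metric measure spaces

We next transport laws of random spaces. For probabilities $P,Q$ on $(\mathbb X_2,\mathrm{GW}_2)$ with finite second moments, consider
$$
\inf_{\Pi\in\mathrm{Cpl}(P,Q)}\int \mathrm{GW}_2^2(X,Y)\,d\Pi(X,Y).
\tag{2}
$$
Let $\Omega=\{0,1\}^{\mathbb N}$ carry the uniform product measure $\lambda$. Let $\mathcal H$ be the Hilbert space of symmetric kernels in $L^2(\lambda\otimes\lambda)$. Measure-preserving bijections of $\Omega$ act on $\mathcal H$, and *invariant* refers to this action.

**Theorem 1.5 (Brenier theorem on $\mathbb X_2$).** *There is a probability $\Lambda$ on $\mathbb X_2$, with full support and finite second moment, such that the following holds for all $P\ll\Lambda$ and $Q$ with finite second moments.*

1. *Problem (2) has exactly one minimizer. It is induced by a map $\mathcal T:\mathbb X_2\to\mathbb X_2$.*
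2. *For $P$-a.e. $X$, the optimal coupling for $\mathrm{GW}_2(X,\mathcal T(X))$ is induced by a map $T_X$. It is unique up to measure-preserving isometries of $\mathcal T(X)$.*
3. *There is a convex, lsc, invariant $\overline\varphi:\mathcal H\to(-\infty,\infty]$ such that $P$-a.e. $X$ has a representative $(\Omega,d,\lambda)$ with*
$$
\partial\overline\varphi(d)=\{\,d_{\mathcal T(X)}\circ(T_X\times T_X)\,\}.
$$

Following [BPS25], we call $P$ *transport regular* if assertion 1 holds for every $Q$ with finite second moment.

**Corollary 1.6.** *Transport regular laws are dense in the quadratic Wasserstein space over $\mathbb X_2$. Moreover, for each fixed $Y\in\mathbb X_2$ and $\Lambda$-a.e. $X$, the optimal coupling for $\mathrm{GW}_2(X,Y)$ is a map, unique up to measure-preserving isometries of $Y$.*

### 1.3. Related literature

For squared Euclidean distances, Sturm obtained optimal maps between rotationally invariant densities [St23, Theorem 9.21]. Vayer [Va20] treated further Euclidean cases. For an absolutely continuous source and a Euclidean target, Dumont, Lacombe and Vialard [DLV22] obtained an optimal map for the inner-product cost, and an optimizer carried by two graphs for the squared-distance cost. The recent preprint [Mo26] gives conditions under which every optimizer is a map when the Euclidean source has larger dimension than the target. For certain finite spaces of equal size, concavity yields optimal permutations [Va20, MN22]. All these results restrict the target. Theorems 1.1 and 1.4 ask only that it have finite $p$-th moment.

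Brenier theorems for laws of random measures are due to Emami–Pass [EP25], Pinzi–Savaré [PS25] and Beiglböck–Pammer–Schrott [BPS25]; see Pinzi [Pi26] for more general costs. There the random measures live on a fixed space, and the inner transport problem is linear. In (2) the space itself is random, and the inner problem is quadratic and non-convex.

The plan of the proof of Theorem 1.5 comes from [BPS25, PS25]. One lifts the potential to a convex function on a Hilbert space, differentiates it almost surely, and uses that almost every realization is itself a good source. Theorem 1.4 supplies this last step. The representation of spaces by kernels is from [St23]; see also [BMNN26].

The proof of Theorem 1.4 draws on density-point arguments for optimal maps, as in [CD11], and on localized second variations of interaction energies, as in [BCLR13]. Confluence of geodesics was discovered by Le Gall [LG10]. We use the stronger form of Angel–Kolesnik–Miermont [AKM17], together with the local couplings of Curien–Le Gall [CL14].

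### 1.4. Organization of the paper

Section 2 proves Theorem 1.4. Section 3 establishes the twin property for a class of random geodesic spaces and deduces Theorem 1.1. Section 4 constructs $\Lambda$ and proves Theorem 1.5. Section 5 contains the two counterexamples.

## 2. Twins force Monge solutions

Throughout this section, $(X,d,m)$ is compact and has the twin property.

### 2.1. Twins inside a given set

For a pairing $\gamma$ and a weight $W\in L^1(m)$ with $W\ge1$, put
$$
\begin{aligned}
\mathcal E(\gamma)&=\iint\big[d(a,b')+d(a',b)-d(a,b)-d(a',b')\big]\,d\gamma(a,a')\,d\gamma(b,b'),\\
\mathcal D_W(\gamma)&=\iint|d(a,z)-d(a',z)|\,W(z)\,dm(z)\,d\gamma(a,a').
\end{aligned}
$$
The first quantity will measure the gain from an exchange. The second will bound all errors.

**Lemma 2.1.** *Let $K\subseteq X$ be compact with $m(K)>0$, and let $W$ be bounded on $K$. There are $C<\infty$, points $x_n\in K$, radii $r_n\to0$ and pairings $\gamma_n$ supported in $(K\cap B(x_n,r_n))^2$ such that*
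$$
\mathcal E(\gamma_n)>0,\qquad \mathcal D_W(\gamma_n)\le C\,\mathcal E(\gamma_n).
$$

*Proof.* The twin property gives $k$ and $r_n\to0$ with $m^*(K\cap G_k(r_n))\ge m(K)/2$. Let $\sigma=W\mathbf 1_{X\setminus K}\,m$, and let $K^r$ be the closed $r$-neighbourhood of $K$. Since $K$ is closed, $\sigma(K^r)\to0$ as $r\to0$.

Fix $r=r_n$. Choose a maximal family of disjoint balls $B(x^i,r)$ with centres in $K\cap G_k(r)$. It is finite, and the doubled balls cover $K\cap G_k(r)$. Hence
$$
\sum_i m(B(x^i,2r))\ge m(K)/2,\qquad \sum_i\sigma(B(x^i,r))\le\sigma(K^r).
$$
For large $n$, one of the centres, which we call $x_n$, therefore satisfies
$$
\sigma(B(x_n,r))\le \frac{v}{4k},\qquad\text{where } v:=m(B(x_n,2r))>0.
$$

Take a pairing as in Definition 1.3 at $x_n$, and let $\gamma_n$ be its restriction to $K^2$. The restriction removes mass at most $2m(B(x_n,r)\setminus K)\le v/(2k)$. By (T1), $|\gamma_n|\ge v/(2k)$. By (T2),
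$$
\mathcal E(\gamma_n)\ge \frac rk|\gamma_n|^2\ge\frac{rv|\gamma_n|}{2k^2}>0.
$$

For $z\in B(x_n,r)$ we have $|d(a,z)-d(a',z)|\le2r$. The integral of $W$ over this ball is at most $(\sup_KW+1)v$. For the remaining $z$ we use (T3). Together these give
$$
\mathcal D_W(\gamma_n)\le rv|\gamma_n|\,\big(2\sup\nolimits_KW+2+k\|W\|_{L^1(m)}\big).
$$
Discarding finitely many $n$ finishes the proof. ∎

### 2.2. Proof of Theorem 1.4

Write $c(s,t)=|s-t|^p$ and $c'=\partial_sc$. Since $p>1$, the function $c'$ is continuous, and $c'(0,t)=-pt^{p-1}$ for $t\ge0$. For signed measures on $X\times Y$ let
$$
\mathcal B(\eta,\eta')=\iint c\big(d(x,x'),d_Y(y,y')\big)\,d\eta(x,y)\,d\eta'(x',y').
$$
Thus $\mathrm{dis}_p(\pi)=\mathcal B(\pi,\pi)$.

Let $\pi$ be a local minimizer. As $\mu\ll m$, we can write $\pi(dx,dy)=m(dx)\pi_x(dy)$ with finite measures $\pi_x$. Suppose that $\pi$ is not induced by a map. Then $\operatorname{supp}\pi_x$ has at least two points for $x$ in a set of positive $m$-measure.

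*Step 1: localization.* By separability of $Y$, there are open balls $U,V\subseteq Y$ and $\theta\in(0,1)$ such that
$$
\max(\operatorname{diam}U,\operatorname{diam}V)<\operatorname{dist}(U,V)
\tag{3}
$$
and the set $E=\{x:\pi_x(U)\ge\theta,\ \pi_x(V)\ge\theta\}$ has positive measure. After decreasing $\theta$, we may assume that $\pi$ minimizes $\mathrm{dis}_p$ among couplings within total variation norm $4\theta$ of $\pi$.

For $x\in E$, let $\alpha_x$ and $\beta_x$ be the normalized restrictions of $\pi_x$ to $U$ and $V$. We regard them as probabilities on $U\cup V$. Fix $y_0\in Y$ and set
$$
w(y)=1+d_Y(y_0,y)^p,\qquad W(z)=1+\int w\,d\pi_z.
$$
Then $W\in L^1(m)$, because $Y\in\mathbb X_p$.

By Lusin's theorem, there is a compact $K\subseteq E$ of positive measure on which $W$ is continuous and $\alpha,\beta$ are weakly continuous. Take $x_n,r_n,\gamma_n$ from Lemma 2.1. Along a subsequence, $x_n\to x_*\in K$. Then
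$$
\alpha_a\to\alpha_{x_*},\quad\beta_a\to\beta_{x_*}\qquad\text{weakly, uniformly in }a\in K_n:=K\cap B(x_n,r_n).
\tag{4}
$$
Below, $\varepsilon_n$ denotes a sequence tending to zero, which we enlarge as needed.

*Step 2: two competitors.* Define
$$
\eta_n^+=\int(\delta_a-\delta_{a'})\otimes(\alpha_{a'}-\beta_a)\,d\gamma_n(a,a'),\qquad
\eta_n^-=\int(\delta_a-\delta_{a'})\otimes(\beta_{a'}-\alpha_a)\,d\gamma_n(a,a').
$$
Both have zero marginals, bounded support and total variation norm at most $4$. The marginals of $\gamma_n$ are at most $m$. Hence the negative parts of $\eta_n^\pm$ are at most
$$
\mathbf 1_K(x)\,m(dx)\,(\alpha_x+\beta_x)(dy)\le\pi(dx,dy)/\theta,
$$
where we used $U\cap V=\emptyset$. So $\pi+\theta\eta_n^\pm$ are admissible competitors. Adding the two minimality inequalities gives
$$
0\le2\theta\,\mathcal B(\eta_n^++\eta_n^-,\pi)+\theta^2\big(\mathcal B(\eta_n^+,\eta_n^+)+\mathcal B(\eta_n^-,\eta_n^-)\big).
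\tag{5}
$$

*Step 3: the linear term.* We have
$$
\eta_n^++\eta_n^-=\int(\delta_a-\delta_{a'})\otimes\rho_{a,a'}\,d\gamma_n,\qquad
\rho_{a,a'}=(\alpha_{a'}-\alpha_a)+(\beta_{a'}-\beta_a).
$$
Consider the functions
$$
y\mapsto c'(s,d_Y(y,y'))/w(y'),\qquad s\in[0,\operatorname{diam}X],\quad y'\in Y.
$$
They are uniformly bounded and equicontinuous on $U\cup V$. Indeed, they tend to zero uniformly as $d_Y(y_0,y')\to\infty$. For $y'$ in a bounded set, we use the uniform continuity of $c'$ on compact sets.

Weak convergence is uniform over such a family [RR62]. Thus (4) gives
$$
\Big|\int c'(s,d_Y(y,y'))\,d\rho_{a,a'}(y)\Big|\le\varepsilon_nw(y')
$$
for all $a,a'\in K_n$ and all $s,y'$ as above. Integrate in $s$ between $d(a',z)$ and $d(a,z)$, and then against $\pi(dz,dy')$ and $\gamma_n$. This yields
$$
|\mathcal B(\eta_n^++\eta_n^-,\pi)|\le\varepsilon_n\mathcal D_W(\gamma_n).
\tag{6}
$$

*Step 4: the quadratic terms.* For $a,a',b,b'\in K_n$ put
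$$
F(s)=\iint c(s,d_Y(y,y'))\,d(\alpha_{a'}-\beta_a)(y)\,d(\alpha_{b'}-\beta_b)(y').
$$
Suppressing the dependence of $F$ on the four points, we have
$$
\mathcal B(\eta_n^+,\eta_n^+)=\iint\big[F(d(a,b))-F(d(a',b))-F(d(a,b'))+F(d(a',b'))\big]\,d\gamma_n\,d\gamma_n.
$$
All four distances lie in $[0,2r_n]$. By (4), $|F'(s)-\kappa|\le\varepsilon_n$ on this interval, uniformly in the four points, where
$$
\kappa=p\Big(2\int d_Y^{p-1}\,d(\alpha_{x_*}\otimes\beta_{x_*})-\int d_Y^{p-1}\,d\alpha_{x_*}^{\otimes2}-\int d_Y^{p-1}\,d\beta_{x_*}^{\otimes2}\Big).
$$
By (3), $\kappa>0$.

Replacing $F(s)$ by $\kappa s$ changes the integrand by at most
$$
\varepsilon_n\big(|d(a,b)-d(a',b)|+|d(a,b')-d(a',b')|\big).
$$
Since the marginals of $\gamma_n$ are at most $m$ and $W\ge1$, we obtain
$$
\mathcal B(\eta_n^+,\eta_n^+)\le-\kappa\,\mathcal E(\gamma_n)+2\varepsilon_n\mathcal D_W(\gamma_n).
\tag{7}
$$
Exchanging $\alpha$ and $\beta$ gives the same bound for $\eta_n^-$.

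*Step 5: conclusion.* Inserting (6) and (7) into (5) and using Lemma 2.1, we find
$$
0\le(6C\varepsilon_n-2\kappa\theta^2)\,\mathcal E(\gamma_n).
$$
The right side is negative for large $n$. This contradiction proves the theorem. ∎

## 3. Twins in random geodesic spaces

### 3.1. Criterion for the twin property

Let $D$ be a random continuous pseudometric on $[0,1]$. Let $(X,d)$ be the metric quotient, $\mathbf p:[0,1]\to X$ the projection, and $m$ the image of Lebesgue measure. Then $X$ is compact and $m$ has full support. Let $\xi$ be the image under $\mathbf p$ of an independent uniform time.

**Theorem 3.1.** *Assume that $X$ is almost surely geodesic and satisfies the following three conditions.*

- **(P1)** *Almost surely, for $m$-a.e. $x$ and every neighbourhood $N$ of $x$, there are a neighbourhood $N'\subseteq N$ of $x$ and a point $v$ such that $d(a,z)=d(a,v)+d(v,z)$ for all $a\in N'$ and $z\notin N$.*
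- **(P2)** *Almost surely, there is a point $o$ such that $d(o,\cdot)$ is not injective on any compact set of positive measure.*
- **(P3)** *For every $\delta>0$ there is $r_0>0$ with the following property. For each $r\le r_0$, two copies $(X,\xi)$ and $(X',\xi')$ can be coupled so that, with probability at least $1-\delta$, some bijection $B(\xi,2r)\to B(\xi',2r_0)$ sends $\xi$ to $\xi'$, multiplies distances by $r_0/r$, and multiplies volumes by a constant.*

*Then $X$ almost surely has the twin property.*

*Proof.* Define $G_k^0(r)\subseteq G_k(r)$ by replacing (T3) with
$$
d(a,z)=d(a',z)\qquad\text{for all }z\notin B(x,r).
\tag{8}
$$
These sets increase with $k$.

The set of $(D,t)$ with $\mathbf p(t)\in G_k^0(r)$ is analytic, hence universally measurable. To see this, lift $\gamma$ to a measure on $[0,1]^2$ whose marginals are at most Lebesgue measure. By continuity, the defining conditions may be written in almost-everywhere form. They are then Borel in $(D,t,\gamma)$.

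*Step 1: membership in $G_k^0(r)$ is local.* It suffices to check (8) for $z\in B(x,2r)\setminus B(x,r)$. Indeed, if $d(x,z)>2r$, a geodesic from $a$ to $z$ contains a point $z'$ with $d(x,z')=2r$. Then
$$
d(a',z)\le d(a',z')+d(z',z)=d(a,z),
$$
and the reverse inequality follows by symmetry.

So the condition $x\in G_k^0(r)$ depends only on the pointed ball $B(x,2r)$ with its measure. It is unchanged when the measure is multiplied by a constant, or when the metric and $r$ are multiplied by a common constant.

*Step 2: for each $r$, almost every $x$ lies in some $G_k^0(r)$.* By (P2), $m$ has no atoms. Take $x\ne o$ as in (P1), and apply (P1) to $N=B(x,r)\setminus\{o\}$. We may take $N'$ open.

Disintegrate $m|_{N'}=\int m_t\,\tau(dt)$ with respect to $h=d(o,\cdot)$. Then
$$
\gamma_0=\int m_t\otimes m_t\,\tau(dt)
$$
is a pairing. For $\gamma_0$-a.e. $(a,a')$, both points lie in $N'$ and $h(a)=h(a')$. Since $o\notin N$, (P1) gives $d(a,v)=d(a',v)$. A second application of (P1) gives (8). By continuity, (8) holds on all of $\operatorname{supp}\gamma_0$.

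If $\gamma_0$ were carried by the diagonal, almost every $m_t$ would be a Dirac mass. Then $h$ would be injective on a subset of $N'$ of full measure, contradicting (P2). Hence there is $(a_0,a_0')\in\operatorname{supp}\gamma_0$ with $\ell=d(a_0,a_0')>0$.

Restrict $\gamma_0$ to $B(a_0,\ell/8)\times B(a_0',\ell/8)$. This pairing has positive mass, and the left side of (T2) is at least $\ell$ on its support. Thus (T1) and (T2) hold for large $k$.

*Step 3: uniformity in the scale.* Given $\delta>0$, take $r_0$ from (P3). By Step 2, there is $k$ with $\mathbb P(\xi\notin G_k^0(r_0))\le\delta$. By Step 1 and (P3),
$$
\mathbb E\big[m(X\setminus G_k^0(r))\big]=\mathbb P(\xi\notin G_k^0(r))\le2\delta\qquad\text{for all }r\le r_0.
$$
Fatou's lemma gives $\mathbb E[\liminf_nm(X\setminus G_k^0(1/n))]\le2\delta$. Since $\delta$ is arbitrary,
$$
\inf_k\liminf_n m(X\setminus G_k^0(1/n))=0
$$
almost surely. This implies the twin property. ∎

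### 3.2. Non-injectivity of random functions

To verify (P2) we use a second-moment estimate of the kind familiar from the theory of local times [Be69].

**Lemma 3.2.** *Let $Z$ be a continuous real process on a compact interval $I$. Suppose that, for some $f\in L^1(I^2)$,*
$$
\mathbb P(|Z_s-Z_t|\le\varepsilon)\le\varepsilon f(s,t)\qquad\text{for all }\varepsilon>0\text{ and a.e. }(s,t).
$$
*Then, almost surely, $Z$ is not countable-to-one on any Borel set of positive Lebesgue measure.*

*Proof.* Put
$$
A(\delta)=\liminf_n\ n\cdot\mathrm{Leb}\{(s,t)\in I^2:|s-t|\le\delta,\ |Z_s-Z_t|\le1/n\}.
$$
By Fatou's lemma, $\mathbb EA(\delta)\le\iint_{|s-t|\le\delta}f$. Hence $\inf_{\delta>0}A(\delta)=0$ almost surely.

Suppose that a path is countable-to-one on a Borel set of positive measure. By the Lusin–Novikov theorem [Ke95, Theorem 18.10] and inner regularity, it is injective on a compact set $F$ of positive measure. Its inverse on $Z(F)$ is uniformly continuous. So, for fixed $\delta$ and large $n$, every $(s,t)\in F^2$ with $|Z_s-Z_t|\le1/n$ satisfies $|s-t|\le\delta$.

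Let $L>0$ be the oscillation of the path. Divide its range into at most $nL+1$ intervals of length at most $1/n$. By Cauchy–Schwarz, the pairs just considered have measure at least $\mathrm{Leb}(F)^2/(nL+1)$. Thus $A(\delta)\ge\mathrm{Leb}(F)^2/L$ for every $\delta$. This happens only on a null event. ∎

### 3.3. The Brownian sphere and the Brownian tree

Let $e$ be a normalized Brownian excursion. For $s\le t$ set
$$
d_e(s,t)=e_s+e_t-2\min_{[s,t]}e.
$$
The Brownian tree is obtained from $D=d_e$.

Given $e$, let $Z$ be the continuous centred Gaussian process with $Z_0=0$ and $\mathbb E[(Z_s-Z_t)^2\mid e]=d_e(s,t)$. The Brownian sphere is obtained from the largest pseudometric $D$ which vanishes on $\{d_e=0\}$ and satisfies
$$
D(s,t)\le Z_s+Z_t-2\max\Big(\min_{[s,t]}Z,\ \min_{[0,s]\cup[t,1]}Z\Big),\qquad s\le t.
$$

We use the following known facts.

- **(F1)** In both cases, almost surely $D$ is continuous, $X$ is geodesic and $\mathbf p$ has finite fibres [Al, LG07, LP08]. The law of $D$ is invariant under cyclic shifts of $[0,1]$ [Al, LW06]. In (P3) we may therefore replace $\xi$ by $\mathbf p(0)$.
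- **(F2)** The volume of the tree is carried by its leaves. The $d_e$-distance between two independent uniform times is a constant multiple of a Rayleigh variable [Al].
- **(F3)** In the sphere, $d(o,\mathbf p(t))=Z_t-\min Z$, where $o$ is the image of the time at which $Z$ is minimal [LG07].
- **(F4)** Almost surely, for $m$-a.e. point $x$ of the sphere and each neighbourhood $N$ of $x$, there is a smaller neighbourhood $N'$ such that all geodesics from $N'$ to $X\setminus N$ pass through one common point [AKM17, Proposition 12].
- **(F5)** There is a random pointed metric space, the Brownian plane, with the following property. Given $\delta>0$, for all small $r$ the rescaled sphere $(X,d/r,\mathbf p(0))$ can be coupled with the plane so that their pointed balls of radius $2$ are isometric with probability at least $1-\delta$ [CL14, Proposition 4].
- **(F6)** The volume of the sphere is almost surely a deterministic multiple of the Hausdorff measure with gauge $s^4\log\log(1/s)$ [LG22].
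- **(F7)** Let $e^T$ be a Brownian excursion of duration $T$, and fix $u>0$. As $T\to\infty$, the law of
$$
\Big((e^T_t)_{t\le u},\ (e^T_{T-t})_{t\le u},\ \min_{[u,T-u]}e^T\Big)
$$
converges in total variation to that of $(R|_{[0,u]},R'|_{[0,u]},\inf_{t\ge u}R_t\wedge R_t')$. Here $R,R'$ are independent three-dimensional Bessel processes started at zero. This is [CL14, Proposition 3] combined with Scheffé's lemma.

**Proposition 3.3.** *The Brownian sphere satisfies (P1)–(P3).*

*Proof.* Property (P1) follows from (F4).

Conditionally on $e$, the increment $Z_s-Z_t$ is Gaussian. Hence
$$
\mathbb P(|Z_s-Z_t|\le\varepsilon)\le\varepsilon\,\mathbb E[d_e(s,t)^{-1/2}].
$$
By (F2), the expectation is integrable over $[0,1]^2$, so Lemma 3.2 applies to $Z$. If $d(o,\cdot)$ were injective on a compact set $K$ of positive volume, then (F1) and (F3) would make $Z$ finite-to-one on $\mathbf p^{-1}(K)$. This proves (P2).

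For (P3), apply (F5) with $\delta/2$ at two small scales $r$ and $r_0$. Glue the two couplings along the plane. With probability at least $1-\delta$, this gives a pointed bijection between the two balls which multiplies distances by $r_0/r$. The gauge in (F6) is regularly varying at zero with index $4$. The bijection therefore multiplies volumes by $(r_0/r)^4$. ∎

**Proposition 3.4.** *The Brownian tree satisfies (P1)–(P3).*

*Proof.* Put $o=\mathbf p(0)$, and let $x\ne o$ be a leaf. For $v\ne x$ on the segment $[o,x]$, the descendants of $v$ form a compact neighbourhood of $x$. These sets decrease to $\{x\}$ as $v\to x$, so one of them lies in any given neighbourhood $N$. A geodesic leaving it passes through $v$. Together with (F2), this gives (P1).

Lemma 3.2 applies to Brownian motion, with $f(s,t)=|s-t|^{-1/2}$. On each compact subinterval of $(0,1)$, the law of the increments of $e$ is absolutely continuous with respect to Wiener measure. So the conclusion of the lemma also holds for $e$. Since $d(o,\mathbf p(t))=e_t$ and $\mathbf p$ has finite fibres, (P2) follows.

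Dividing distances by $r$ and volumes by $r^2$ gives the tree coded by $e^T$, with $T=r^{-2}$. If the last component of the triple in (F7) exceeds $2$, the triple determines the ball of radius $2$ around the root, with its measure. By transience of $R$ and $R'$, the limiting probability of this event is close to one when $u$ is large. Fix such a $u$. For any two small scales, (F7) allows us to make the two triples equal with probability close to one. This proves (P3). ∎

*Proof of Theorem 1.1.* By Theorem 3.1 and Propositions 3.3 and 3.4, both spaces almost surely have the twin property. On this single event, Theorem 1.4 applies to all $\mu$, $p$ and $Y$. ∎

*Proof of Corollary 1.2.* Apply Theorem 1.1 in both directions. An optimal coupling then equals both $(\mathrm{id},T)_\#\mu$ and $(S,\mathrm{id})_\#\mu'$. Hence $S\circ T$ and $T\circ S$ are the identity almost everywhere. ∎

## 4. Brenier's theorem for measures on $\mathbb X_2$

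### 4.1. The lift of a potential

Write $\|X\|^2=\iint d_X^2\,d\mu_X\,d\mu_X$. We recall three facts from [St23]; see also [Me11].

- Finite spaces are dense in $\mathbb X_2$.
- A coupling with zero distortion is induced by a measure-preserving isometry of the supports.
- Convergence in $\mathrm{GW}_2$ is equivalent to Gromov-weak convergence together with convergence of $\|X\|$.

The Gromov-weak topology is Polish [GPW09], and $\|\cdot\|$ is lsc for it. The graph of an lsc function is a $G_\delta$ set. Hence the topology of $\mathbb X_2$ is Polish.

Define the maximal covariance
$$
\mathrm{MC}(X,Y)=\max_{\pi\in\mathrm{Cpl}(\mu_X,\mu_Y)}\iint d_X(x,x')\,d_Y(y,y')\,d\pi\,d\pi.
$$
Then $\mathrm{GW}_2^2(X,Y)=\|X\|^2+\|Y\|^2-2\mathrm{MC}(X,Y)$, and the two problems have the same optimizers.

For a continuous pseudometric $d$ on $\Omega$, let $X_d\in\mathbb X_2$ be the metric quotient of $(\Omega,d,\lambda)$. We have $\mathrm{GW}_2(X_d,X_{d'})\le\|d-d'\|_\infty$.

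For $Y\in\mathbb X_2$ and $\pi\in\mathrm{Cpl}(\lambda,\mu_Y)$, define $g_\pi\in\mathcal H$ by
$$
g_\pi(\omega,\omega')=\iint d_Y(y,y')\,\pi_\omega(dy)\,\pi_{\omega'}(dy').
$$
Given a proper function $\psi:\mathbb X_2\to(-\infty,\infty]$, set
$$
\varphi(X)=\sup_Y\big(\mathrm{MC}(X,Y)-\psi(Y)\big),\qquad
\overline\varphi(h)=\sup_{Y,\pi}\big(\langle h,g_\pi\rangle-\psi(Y)\big),\quad h\in\mathcal H.
$$
The function $\overline\varphi$ is convex, lsc and invariant. It satisfies $\overline\varphi(d)=\varphi(X_d)$ for every continuous metric $d$. Finally, let
$$
\Gamma_\psi=\{(X,Y):\varphi(X)+\psi(Y)=\mathrm{MC}(X,Y)\}.
$$

**Lemma 4.1.** *Let $d$ be a continuous metric on $\Omega$ such that $X_d$ has the twin property and $\partial\overline\varphi(d)$ has at most one element. Then there is at most one $Y$ with $(X_d,Y)\in\Gamma_\psi$. For this $Y$, the optimal coupling is induced by a map $T$, unique up to measure-preserving isometries of $Y$, and $\partial\overline\varphi(d)=\{d_Y\circ(T\times T)\}$.*

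*Proof.* Let $(X_d,Y)\in\Gamma_\psi$, and let $\pi$ be optimal for $\mathrm{MC}(X_d,Y)$. For every $h\in\mathcal H$,
$$
\overline\varphi(h)\ge\langle h,g_\pi\rangle-\psi(Y)=\overline\varphi(d)+\langle h-d,g_\pi\rangle.
$$
Thus $g_\pi\in\partial\overline\varphi(d)$. By Theorem 1.4, $\pi$ is induced by a map $T$. Hence $g_\pi=d_Y\circ(T\times T)$.

If $(Y',T')$ is a second such pair, then $d_Y\circ(T\times T)=d_{Y'}\circ(T'\times T')$ almost everywhere. So the coupling $(T,T')_\#\lambda$ has zero distortion. It is therefore induced by an isomorphism $\iota:Y\to Y'$, and $T'=\iota\circ T$ almost everywhere. ∎

### 4.2. Construction of a transport regular measure

The pseudometrics on $\Omega$ which depend on finitely many digits form a separable set in the uniform norm. Choose a countable dense subset. Let $(b_j,\varepsilon_j)_{j\in\mathbb N}$ enumerate all pairs consisting of a member of this subset and a number in $\{1,\frac12,\frac13,\dots\}$.

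Let $J$ be a random index which takes every value with positive probability and satisfies $\mathbb E\|b_J\|_\infty^2<\infty$. For each unordered pair $\{u,v\}$ of distinct binary words of equal length, let $U_{\{u,v\}}$ be uniform on $[0,1]$. All these variables are independent.

Write $\omega|n$ for the first $n$ digits of $\omega$, and $[u]$ for the cylinder of a word $u$. Define
$$
\mathsf d(\omega,\omega')=b_J(\omega,\omega')+\varepsilon_J\sum_{n:\ \omega|n\ne\omega'|n}\big(2^{-n}+4^{-n}U_{\{\omega|n,\,\omega'|n\}}\big).
\tag{9}
$$
The nonzero values of the $n$-th summand lie in $[2^{-n},2^{1-n}]$, so it satisfies the triangle inequality. Hence $\mathsf d$ is a continuous metric. It depends continuously on the parameters $(J,U)$.

Let $\Lambda$ be the law of $X_{\mathsf d}$. Its second moment is finite. Finite spaces with dyadic weights are dense in $\mathbb X_2$, and $\|\mathsf d-b_J\|_\infty\le\frac43\varepsilon_J$. Therefore $\Lambda$ has full support.

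The two rates in (9) have different roles. The terms $2^{-n}$ create twins. The random terms move the metric in a set of directions with dense span, and the factor $4^{-n}$ keeps them small enough to preserve (T3).

**Lemma 4.2.** *Every realization of $X_{\mathsf d}$ has the twin property.*

*Proof.* Write $\varepsilon=\varepsilon_J$, and suppose that $b_J$ depends only on the first $n_0$ digits. If the longest common prefix of two points has length $l$, their distance is at least $\varepsilon2^{-l}$. If $l\ge n_0$, it is also at most $\frac43\varepsilon2^{-l}$.

Fix $\omega\in\Omega$ and $n>n_0$. Put $u=\omega|n$ and $r=\frac32\varepsilon2^{-n}$. Then
$$
B(\omega,r)=[u],\qquad B(\omega,2r)\subseteq[\omega|(n-1)].
$$
Let $\gamma$ be the image of $2^{-n-1}\lambda$ under $\zeta\mapsto(u0\zeta,u1\zeta)$. It is a pairing, and $|\gamma|\ge\lambda(B(\omega,2r))/4$.

The left side of (T2) is at least
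$$
2\varepsilon2^{-n}-\tfrac83\varepsilon2^{-n-1}=\tfrac49r.
$$
For $z\notin[u]$, the distances $\mathsf d(u0\zeta,z)$ and $\mathsf d(u1\zeta,z)$ differ only through the random terms at levels above $n$. Their difference is at most $\varepsilon4^{-n}/3\le r\lambda([u])$.

Thus $G_4(r)=\Omega$ along a sequence $r\to0$. ∎

The next lemma is the standard Fubini argument for product measures; compare [Ar76].

**Lemma 4.3.** *Let $\Phi:\mathcal H\to(-\infty,\infty]$ be proper, convex and lsc. Almost surely, $\partial\Phi(\mathsf d)$ has at most one element.*

*Proof.* For distinct words $u,v$ of equal length, let
$$
h_{uv}=\mathbf 1_{[u]\times[v]}+\mathbf 1_{[v]\times[u]}.
$$
Since the diagonal of $\Omega^2$ is null, these kernels span a dense subspace of $\mathcal H$. Two distinct subgradients therefore have different scalar products with some $h_{uv}$. A point with two subgradients thus lies in one of the Borel sets
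$$
N_{uv}=\Big\{h:\Phi(h)<\infty,\ \inf_{n\ge1}n\big(\Phi(h+h_{uv}/n)+\Phi(h-h_{uv}/n)-2\Phi(h)\big)>0\Big\}.
$$

By one-dimensional convexity, $N_{uv}$ meets every line parallel to $h_{uv}$ in a countable set. Conditionally on all parameters other than $U_{\{u,v\}}$, the kernel $\mathsf d$ is uniform on a nondegenerate segment of such a line. Hence $\mathbb P(\mathsf d\in N_{uv})=0$. There are only countably many pairs $\{u,v\}$. ∎

### 4.3. Proofs of the results in Section 1.2

*Proof of Theorem 1.5.* The cost in (2) is continuous and at most $2\|X\|^2+2\|Y\|^2$. By [Vi09, Theorems 4.1 and 5.10], a minimizer exists, and there is a proper $\psi$ such that every minimizer is concentrated on $\Gamma_\psi$. Let $\overline\varphi$ be the associated lift. It is proper, because $\varphi$ is finite $P$-a.e. and $P\ll\Lambda$.

By Lemmas 4.2 and 4.3, the metric $\mathsf d$ almost surely satisfies the assumptions of Lemma 4.1. Choose a $\sigma$-compact set of parameters of full probability on which it does so. The image $\Sigma\subseteq\mathbb X_2$ of this set is $\sigma$-compact, and $P(\Sigma)=\Lambda(\Sigma)=1$.

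For $X\in\Sigma$, the fibre of $\Gamma_\psi$ over $X$ has at most one point. Disintegrating over $X$ shows that every minimizer is induced by a map, and that any two minimizers coincide. This is assertion 1. Assertions 2 and 3 are the remaining conclusions of Lemma 4.1. ∎

*Proof of Corollary 1.6.* Since $\Lambda$ has full support, finite mixtures of its normalized restrictions to balls are dense. They are transport regular by Theorem 1.5. For the second claim, take $P=\Lambda$ and $Q=\delta_Y$. ∎

## 5. Failure for round spheres and for $p=1$

**Example 5.1.** Let $X=S^n$, $n\ge1$, with geodesic distance $d$ and uniform probability $m$. Let $Y=S^n\times\{-1,1\}$ carry the uniform probability and the metric
$$
d_Y((y,s),(y',s'))=d(y,y')+\varepsilon(1-ss').
$$
For small $\varepsilon>0$, no optimal coupling for $\mathrm{GW}_2(X,Y)$ is induced by a map $X\to Y$.

*Proof.* Let $\pi$ be a coupling, with coordinates $(x,y,s)$. Let $m_\pm\le2m$ be the law of $x$ given $s=\pm1$. Put
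$$
\Delta^2=\iint(d(x,x')-d(y,y'))^2\,d\pi\,d\pi,\qquad E=-\iint d\ \,d(m_+-m_-)^{\otimes2}.
$$
Both $x$ and $y$ have law $m$, and $s$ is independent of $y$. Expanding the square therefore gives
$$
\mathrm{dis}_2(\pi)=\Delta^2-\tfrac\varepsilon2E+2\varepsilon^2.
\tag{10}
$$
We claim that $0\le E\le C\Delta^2$, with $C$ depending only on $n$.

Draw $y\sim m$. Then draw $a$ and $a'$ independently from the laws of $x$ given $(y,1)$ and $(y,-1)$. The law $\gamma$ of $(a,a')$ couples $m_+$ and $m_-$. Comparing both distances with $d(y,y')$ gives
$$
\iint|d(a,z)-d(a',z)|^2\,dm(z)\,d\gamma(a,a')\le4\Delta^2.
$$
The cosine is $1$-Lipschitz, so $|d(a,z)-d(a',z)|\ge|(a-a')\cdot z|$. Integrating in $z$, we get $\int d(a,a')^2\,d\gamma\le C_0\Delta^2$.

Let $H$ be a uniform random hemisphere, and let $S_H$ be the set of pairs which it separates. By Crofton's formula, $d(a,a')=c_0\,\mathbb P((a,a')\in S_H)$ for a constant $c_0$. Hence
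$$
0\le E=2c_0\,\mathbb E\big[(m_+(H)-m_-(H))^2\big]\le2c_0\,\mathbb E\big[\gamma(S_H)^2\big].
$$
If $(a,a')\in S_H$ and $d(a,a')\le t$, then $a$ lies within distance $t$ of $\partial H$. Since $m_+\le2m$, such pairs have $\gamma$-mass at most $C_1t$. Thus
$$
\int_{S_H}d(a,a')\,d\gamma\ge\int_0^\infty(\gamma(S_H)-C_1t)_+\,dt=\frac{\gamma(S_H)^2}{2C_1}.
$$
Averaging over $H$ gives $E\le4C_1\int d(a,a')^2\,d\gamma$, which proves the claim.

For $\varepsilon<2/C$, identity (10) shows that the optimal couplings are exactly those with $\Delta=0$. For these, $x$ and $y$ are related by an isometry. Then $s$ is independent of $x$, so the coupling is not induced by a map. ∎

**Example 5.2.** Let $X\in\mathbb X_1$ be arbitrary. Give $Y=X\times\{-1,1\}$ the product of $\mu_X$ with the uniform probability, and the metric $d_X(y,y')+\mathbf 1_{s\ne s'}$. The mean of $d_Y$ exceeds the mean of $d_X$ by $\frac12$. Hence every coupling satisfies $\mathrm{dis}_1(\pi)\ge\frac12$.

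Equality holds for the coupling which splits each $x$ equally between $(x,1)$ and $(x,-1)$. So for $p=1$, every source has a target with an optimal coupling that is not induced by a map.
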